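# Attracting Saddle Points and a Lower Bound for the Levenberg–Marquardt Algorithm With Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

Abstract—**The Levenberg–Marquardt algorithm with adaptive momentum (LMAM) of Ampazis and Perantonis comes with a guarantee of convergence to stationary points. We show that this guarantee cannot be strengthened to convergence to a local minimum from almost every initial point. When the angle parameter is at or near $\xi=0.95$, the value used in the original experiments, the algorithm is attracted by an open class of nondegenerate saddle points, with negative curvature in all but two directions. For a single sigmoid neuron trained on 16 patterns, this happens from an open set of initial weights for every step size parameter and every initial damping. The plain Levenberg–Marquardt (LM) method converges to the same saddle only from a set of measure zero. The cause is a Lagrange multiplier that becomes negative once every six epochs. We also prove a lower bound for every $\xi\in(0,1)$. Arbitrarily close to a unique global minimizer whose Hessian has a large finite condition number $\kappa$, there are open sets of initial weights from which LMAM needs $\Omega(\kappa)$ epochs to halve the excess cost.**

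Index Terms—**Adaptive momentum, feedforward neural networks, Levenberg–Marquardt method, lower bounds, saddle points.**

## I. Introduction

Convergence theory for neural-network training usually promises that the gradient of the cost function tends to zero. Such a promise says nothing about the kind of stationary point that is reached, or about the speed of approach. Both matter most for algorithms that have been designed to avoid poor solutions and to converge quickly.

The LMAM algorithm [1] is one of these. It adds a momentum term to the LM iteration [2], with coefficients obtained from a constrained optimization problem in the manner of [3]. The momentum is meant to carry the iterates past local minima while retaining the speed of LM near a solution. The rule has since been applied to random neural networks [4] and to convolutional networks [5]. Its theoretical guarantee, derived in [1, Sec. V] from Wolfe's conditions and Zoutendijk's theorem, is that the gradient tends to zero.

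For many other algorithms this guarantee has been improved. Under suitable step size conditions, the initial points that lead to a strict saddle (a stationary point with a direction of negative curvature) form a set of measure zero. This is known for gradient descent [6], the heavy-ball method [7], accelerated methods with varying momentum [8], and gradient descent with a stabilized Armijo search [9]. The closest negative examples that we know are of a different nature. In [9, Remark 6], one exceptional step size maps an open set onto a saddle in a single step. In [10], gradient noise makes a stochastic method converge to a maximum. We know of no result on saddle points, or on the local rate, for LMAM.

In this paper we show that LMAM admits neither improvement. For $\xi$ near $0.95$, a saddle whose Hessian eigenvalues are in ratios near $1:22.09:-1:\dots:-1$ attracts an open set of initial weights whenever the initial damping is large (Theorem 1). For two explicit problems and $\xi=0.95$, any initial damping will do (Theorem 2). The LM method avoids these two saddles almost surely (Theorem 3), so the momentum term itself creates the trap. For every $\xi\in(0,1)$, we then prove that near a unique, nondegenerate and ill-conditioned global minimizer, LMAM can need a number of epochs proportional to the condition number, as steepest descent does (Theorem 4).

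Our method is to rescale the iterates and look for a stable periodic orbit. Rescaling is a standard way of studying optimization algorithms [11], and orbits that repeat up to a scaling underlie the counterexamples of [12] and [13] for the BFGS method. The orbit needed here must attract in every direction, including those of negative curvature. The zigzag behind Theorem 4 is an analog of the classical one for steepest descent [14].

Section II recalls the algorithm and derives its limiting form near a stationary point. Section III constructs the orbit. Section IV treats saddle points, Section V gives the lower bound, and Section VI concludes.

## II. LMAM Algorithm

Let $E(w)=\frac12\|r(w)\|^2$, where $w\in\mathbb R^N$, $N\ge2$, and the residual vector $r$ is twice continuously differentiable with Jacobian $J$. The algorithm has two constant parameters, $\delta P>0$ and $\xi\in(0,1)$. We write $\xi=\cos\theta$ and $\eta=\sin\theta>0$.

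At epoch $t$, let $g_t=\nabla E(w_t)$. For a trial damping $\mu>0$, put

$$H=J^TJ+\mu I,\qquad n=-H^{-1}g_t,\qquad \|v\|_H^2=v^THv.$$

The trial step maximizes $d^THd_{t-1}$ subject to $\|d\|_H=\delta P$ and $g_t^Td=-\xi\,\delta P\|n\|_H$. It is therefore

$$d=\delta P\left(\xi\frac{n}{\|n\|_H}+\eta\frac{m}{\|m\|_H}\right),\qquad m=d_{t-1}-\frac{n^THd_{t-1}}{\|n\|_H^2}\,n. \tag{1}$$

This is the rule $d=(\lambda_1n+d_{t-1})/(2\lambda_2)$ of [1, (19), (24), (27), (28)], where $\lambda_1$ and $\lambda_2>0$ are Lagrange multipliers. The trial is accepted if

$$E(w_t+d)<E(w_t)+0.1\,g_t^Td. \tag{2}$$

Otherwise $\mu$ is multiplied by ten and the trial is repeated. If the accepted step is $d_t$ and its damping is $\mu_t$, then $w_{t+1}=w_t+d_t$ and the next epoch starts with damping $\mu_t/10$.

The first epoch is not specified in [1]. We start it with a given damping $\mu_{\rm in}$ and omit the momentum, so that $d=\delta P\,n/\|n\|_H$. None of the runs constructed below encounters $m=0$.

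Since $\|d_t\|_H$ is constant, the iterates can converge only if $\mu_t\to\infty$. The behavior near a limit point is thus governed by large dampings. Let $w^*$ be a stationary point with $\nabla^2E(w^*)=\gamma\Lambda$, where $\gamma>0$. Given a reference damping $\mu$, we measure lengths in the unit $s=\delta P/\sqrt\mu$ and describe the state by

$$q=(w_t-w^*)/s,\qquad u_-=-d_{t-1}/\|d_{t-1}\|.$$

Let $R=\|\Lambda q\|$, let $\psi$ be the angle between $u_-$ and $\Lambda q$, and define

$$u=\alpha\Lambda q+\beta u_-,\qquad \alpha=\frac{\sin(\psi-\theta)}{R\sin\psi},\qquad \beta=\frac{\eta}{\sin\psi},\qquad \tau=\frac{1.8\,u^T\Lambda q}{u^T\Lambda u}. \tag{3}$$

Thus $u$ is the unit vector at angle $\theta$ from $\Lambda q$ on the side of $u_-$, and $u^T\Lambda q=\xi R$. In the first epoch we set $u=\Lambda q/R$ instead, with the same formula for $\tau$.

*Lemma 1:* Fix an integer $j$ and let $\ell=10^{j/2}$. As $\mu\to\infty$, the trial with damping $10^{-j}\mu$ satisfies

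$$\frac ds\to-\ell u,\qquad \frac{E(w_t+d)-E(w_t)-0.1\,g_t^Td}{\gamma s^2}\to\frac12\,\ell(\ell-\tau)\,u^T\Lambda u.$$

The convergence is uniform on compact sets of states on which $R$, $\sin\psi$ and $u^T\Lambda u$ are positive. The condition on $\psi$ is omitted in the first epoch.

*Proof:* Uniformly for bounded $q$, we have $H/(10^{-j}\mu)\to I$, $g_t/(\gamma s)\to\Lambda q$, and $(E(w^*+sq)-E(w^*))/(\gamma s^2)\to\frac12q^T\Lambda q$. Substitution in (1) and (2) gives both limits. ∎

We call the resulting iteration the *limit model*. It replaces $(q,u_-)$ by $(q-\ell u,u)$, and it accepts the length $\ell$ when $\ell<\tau$. The coefficient $\alpha$ is the limit of a positive multiple of $\lambda_1$. It is negative when $\psi<\theta$.

An epoch of the model is *regular* if the positivity conditions of Lemma 1 hold and $1<\tau<\sqrt{10}$. If the preceding step had length $1$ or $\sqrt{10}$, a regular epoch rejects every trial longer than $1$ and accepts $\ell=1$. By Lemma 1, LMAM reproduces any finite sequence of such epochs when $\mu$ is large. It makes the same decisions, and its states differ from those of the model by an error that tends to zero uniformly on compact sets.

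The next lemma shows that the algorithm reaches large dampings by itself.

*Lemma 2:* Let $\Pi$ be an affine subspace through $w^*$, possibly all of $\mathbb R^N$, such that $n$ is parallel to $\Pi$ at every point of $\Pi$ and for every damping. Suppose that $w^*$ is the only global minimizer of $E$ on $\Pi$ and that $\Lambda$ is positive definite along $\Pi$. Let $q_0$ be parallel to $\Pi$ and give a regular first epoch. Fix any $\mu_{\rm in}>0$, and put $\mu=10^k\mu_{\rm in}$ and $w_0=w^*+sq_0$. For all large $k$, the first epoch rejects every damping below $\mu$ and accepts $\mu$, all with strict inequalities.

*Proof:* Every trial has length at most $\delta P/\sqrt{\mu_{\rm in}}$. The trial points therefore lie in a bounded subset of $\Pi$ that does not depend on $k$. On this set $E(w)-E(w^*)\ge c\|w-w^*\|^2$ for some $c>0$, while $E(w_0)-E(w^*)=O(s^2)$. Hence there is a constant $A$ such that every trial longer than $As$ increases $E$.

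The trial with damping $10^{-j}\mu$ has length at least $s(\|J^TJ\|/\mu+10^{-j})^{-1/2}$. This exceeds $As$ when $j\ge j_0$ and $k$ is large, for some fixed $j_0$. Lemma 1 decides the remaining trials, with $0\le j<j_0$. ∎

We shall use diagonal matrices $\Lambda$ whose first two entries are $\epsilon>0$ and $1$. The plane of the first two coordinates is then invariant in the model. We describe a point of it by its gradient $p=(X,Z)=(\epsilon q_1,q_2)$. If $u_-$ lies in the plane, clockwise from $p$ by an angle in $(0,\pi)$, then $u=(C,S)$, where

$$C=\frac{\xi X+\eta Z}{R},\qquad S=\frac{\xi Z-\eta X}{R},\qquad \tau=\frac{1.8\,\xi R}{\epsilon C^2+S^2}. \tag{4}$$

The model commutes with the reflection $\Sigma$ of the second coordinate. A unit step, without or with a subsequent reflection, gives the gradient

$$G^{\pm}(X,Z)=\big(X-\epsilon C,\ \pm(Z-S)\big) \tag{5}$$

and the new direction $u_-=(C,\pm S)$.

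A prescribed gradient $(X,Z)$ with $X,Z>0$ can be reached in a first epoch as follows. Suppose that $\rho\in(\epsilon,1)$ makes

$$u=\left(\frac{X}{\rho-\epsilon},\ -\frac{Z}{1-\rho}\right) \tag{6}$$

a unit vector. Then a first step of unit length from the gradient $\rho u$ arrives at $(X,Z)$. This $u$ lies in the open fourth quadrant, so it is clockwise from $(X,Z)$.

## III. A Stable Cycle

In this section

$$\xi=0.95,\qquad \eta=\sqrt{39}/20,\qquad \epsilon=1/22.09,\qquad \Lambda=\mathrm{diag}(\epsilon,1,-\epsilon,\dots,-\epsilon). \tag{7}$$

We seek six unit steps that shrink the gradient by exactly $\sqrt{10}$, up to reflection. This is a fixed point of

$$F=\sqrt{10}\;(G^-)^5\circ G^+.$$

Table I gives the orbit $p_0,\dots,p_6$ of $\bar p=(0.2868526,\,1.3225471)$ under these six maps. The angle $\psi_t$ is measured counterclockwise from $u_-$ to $p_t$, with $u_-=(C_5,-S_5)$ for $t=0$. The entries of Tables I and II are evaluations of explicit formulas, correct to within one unit in the last place.

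**TABLE I.** Orbit of $\bar p$, computed from (3)–(5)

| $t$ | $X_t$ | $Z_t$ | $C_t$ | $S_t$ | $\tau_t$ | $\psi_t$ (deg) | $\alpha_t$ | $\beta_t$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0.286852600 | 1.322547100 | 0.506522 | 0.862227 | 3.065 | 133.823 | 0.9234 | 0.4328 |
| 1 | 0.263922677 | 0.460320064 | 0.743408 | 0.668839 | 1.921 | 0.60481 | −53.96 | 29.58 |
| 2 | 0.230269097 | 0.208518605 | 0.913777 | 0.406216 | 2.619 | 84.140 | 2.955 | 0.3139 |
| 3 | 0.188902992 | 0.197697016 | 0.882059 | 0.471138 | 1.818 | 70.270 | 3.065 | 0.3317 |
| 4 | 0.148972738 | 0.273441339 | 0.728691 | 0.684843 | 1.080 | 89.526 | 3.043 | 0.3123 |
| 5 | 0.115985390 | 0.411401810 | 0.558317 | 0.829628 | 1.041 | 117.479 | 2.602 | 0.3520 |
| 6 | 0.090710756 | 0.418226116 | | | | | | |

**TABLE II.** Derivatives (8) along the orbit, with bounds $L_t$ and $K_t$ on the first and second derivatives

| $t$ | (1,1) | (1,2) | (2,1) | (2,2) | $L_t$ | $K_t$ |
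|---|---|---|---|---|---|---|
| 0 | 0.97181 | 0.00611 | 0.36578 | 0.92066 | 1.4 | 0.7 |
| 1 | 0.95050 | 0.02838 | −1.21544 | −0.30313 | 1.6 | 4.3 |
| 2 | 0.96027 | 0.04388 | −1.97442 | 1.18038 | 2.5 | 12.5 |
| 3 | 0.94361 | 0.05389 | −2.33227 | 1.22853 | 2.9 | 16.1 |
| 4 | 0.91257 | 0.04763 | −2.05495 | 0.11955 | 2.3 | 12.5 |
| 5 | 0.91543 | 0.02384 | −1.25718 | −0.64557 | 1.7 | 6.6 |

We shall twice use the fact that a real $2\times2$ matrix has spectral radius below one if $|\det|<1$ and $|\mathrm{tr}|<1+\det$.

*Lemma 3:* The map $F$ has a fixed point $p^*$ with $\|p^*-\bar p\|\le10^{-7}$, and $DF(p^*)$ has spectral radius below one. The six epochs of its orbit are regular, with $u_-$ clockwise from the gradient. Their coefficients $\alpha_t,\beta_t$ agree with Table I to a relative error below $10^{-3}$.

*Proof:* We have $F(\bar p)=(0.286852596,\,1.322547102)$ to within $10^{-9}$ in each coordinate, so $\|F(\bar p)-\bar p\|<10^{-8}$. Differentiating (5) gives

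$$DG^\pm=\begin{pmatrix}1&0\\0&\pm1\end{pmatrix}\left[I-\frac1{R^2}\begin{pmatrix}-\epsilon S\\ C\end{pmatrix}\begin{pmatrix}-Z&X\end{pmatrix}\right]. \tag{8}$$

Multiplying the six matrices and the factor $\sqrt{10}$, we obtain

$$\|DF(\bar p)-M\|<0.002,\qquad M=\begin{pmatrix}0.624&-0.090\\2.990&0.229\end{pmatrix}.$$

Along a unit vector at angle $\omega$ from $p$, the second derivative of $p/\|p\|$ has norm $(4\sin^2\omega-3\sin^4\omega)^{1/2}/R^2$. Hence $\|D^2G^\pm\|\le1.2/R^2$. Together with the Frobenius norms of the matrices in Table II, this shows that $L_t$ and $K_t$ bound the first and second derivatives on the disk of radius $10^{-5}$ about $p_t$.

Let $\mathcal D$ be the closed disk of radius $10^{-7}$ about $\bar p$. Since $\prod L_t<64$, orbits from $\mathcal D$ stay in the six larger disks. The chain rule then gives, for $p\in\mathcal D$,

$$\|DF(p)-DF(\bar p)\|\le10^{-7}\sqrt{10}\,\Big(\prod_{t=0}^5L_t\Big)\sum_{t=0}^5\frac{K_t}{L_t}\prod_{i<t}L_i<0.006.$$

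Thus $\|DF-M\|<0.01$ on $\mathcal D$. Also $\|(I-M)^{-1}\|<6$. The map

$$p\mapsto p+(I-M)^{-1}(F(p)-p)$$

therefore has Lipschitz constant at most $0.06$ on $\mathcal D$ and moves the center by less than $6\cdot10^{-8}$. It is a contraction of $\mathcal D$ into itself, and its fixed point is $p^*$. The trace of $DF(p^*)$ lies in $(0.83,0.88)$ and its determinant in $(0.37,0.46)$, so its spectral radius is below one.

For $t\le5$, the orbits of $p^*$ and $\bar p$ differ by less than $3.8\cdot10^{-6}$, and $R_t>0.27$. Hence each $\psi_t$ changes by less than $3\cdot10^{-5}$ rad. The only angle with a small sine is $\psi_1>0.0105$ rad. It depends on $p_0$ and $p_1$ alone, and changes by less than $4\cdot10^{-7}$ rad. By (3) and (4), the relative changes of $\alpha_t$, $\beta_t$ and $\tau_t$ are below $2\cdot10^{-4}$. The remaining claims follow from Table I. ∎

Let $z^*$ be the state with gradient $p^*$ and direction $u_-=(C_5,-S_5)$, evaluated on the exact orbit, and with all other coordinates zero. Near $z^*$ in $\mathbb R^N\times\mathbb S^{N-1}$, define $\mathcal F$ as follows: take six unit steps of the model, multiply $q$ by $\sqrt{10}$, and apply $\Sigma$ to both $q$ and $u_-$. This map is smooth and fixes $z^*$. Its rescaling corresponds to a tenfold increase of the reference damping, after which the last step has length $\sqrt{10}$.

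*Lemma 4:* The derivative $D\mathcal F(z^*)$ has spectral radius below one.

*Proof:* The model commutes with the reflection of each coordinate $i\ge3$, so the derivative is block diagonal. Within the plane, $\mathcal F$ acts on the gradient as $F$ and is locally independent of $u_-$. That block has the eigenvalues of $DF(p^*)$ together with zero.

For $i\ge3$, let $y$ and $v$ be the $i$th coordinates of $q$ and $-u_-$. By (3), one epoch maps them to $v'=\epsilon\alpha y+\beta v$ and $y'=y+v'$. Both vanish on the cycle, so the derivatives of $\alpha$ and $\beta$ do not contribute. Each remaining block is therefore

$$W=\begin{pmatrix}\sqrt{10}&0\\0&1\end{pmatrix}T_5T_4\cdots T_0,\qquad T_t=\begin{pmatrix}1+\epsilon\alpha_t&\beta_t\\ \epsilon\alpha_t&\beta_t\end{pmatrix}.$$

With the coefficients of Table I,

$$W\approx\begin{pmatrix}-4.366&96.61\\-0.2114&4.572\end{pmatrix},\qquad \mathrm{tr}\,W\approx0.206,\qquad \det W=\sqrt{10}\prod_t\beta_t\approx0.463.$$

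The trace is a polynomial of degree at most six in the $\alpha_t$ and $\beta_t$, with nonnegative coefficients. At the absolute values of the tabulated numbers it is less than $42$. By Lemma 3, the exact trace differs from the computed one by at most $42(1.001^6-1)<0.26$. Hence $|\mathrm{tr}\,W|<0.47$ and $0.45<\det W<0.47$. ∎

The stability comes from epoch $t=1$. There the gradient has turned to within about $0.6^\circ$ of $u_-$, while the equality constraint on $g_t^Td$ demands an angle $\theta\approx18.2^\circ$. To restore this angle, the algorithm adds a multiple of the *ascent* direction to the momentum. Along a direction of negative curvature, an ascent term points back toward the saddle.

## IV. Convergence to Saddle Points

*Theorem 1:* Let $N\ge2$, $\xi=0.95$ and $\delta P>0$. Let $w^*$ be a stationary point of $E$ whose Hessian has the eigenvalues of

$$\mathrm{diag}(1,\ 22.09,\ -1,\dots,-1) \tag{9}$$

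up to a positive factor. For every sufficiently large $\mu_{\rm in}$, there is a nonempty open set of initial weights from which LMAM converges to $w^*$, with

$$\|w_t-w^*\|=\Theta(10^{-t/12}),\qquad \mu_t=\Theta(10^{t/6}). \tag{10}$$

The same holds for all $\xi$ in a neighborhood of $0.95$ and all eigenvalue ratios in a neighborhood of those in (9).

*Proof:* After an orthogonal change of coordinates, the Hessian is $\gamma\Lambda$ with $\Lambda$ as in (7). In $\mathcal F^2$ the two reflections cancel. This map therefore consists of twelve epochs of the model and a change of unit by a factor of ten. By Lemmas 3 and 4, there is a small closed ball $\mathcal U$ about $z^*$, in an adapted norm, such that

$$\mathcal F^2(\mathcal U)\subset\mathrm{int}\,\mathcal U$$

and all twelve epochs from $\mathcal U$ are regular.

By Lemma 1, there is a $\bar\mu$ with the following property. Suppose that the state of LMAM lies in $\mathcal U$ for a reference damping $\mu\ge\bar\mu$, and that the last accepted damping is $\mu/10$. Then, twelve epochs later, the same is true with $100\mu$ in place of $\mu$. By induction this continues forever. The rescaled iterates remain bounded and bounded away from zero, which gives (10).

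It remains to enter $\mathcal U$ from a first epoch. Apply (6) to $(X,Z)=p^*/\sqrt{10}$. The value of $\|u\|^2$ is below $0.98$ at $\rho=0.57$ and above $1.02$ at $\rho=0.58$, so it equals one in between. For this $\rho$ we have $0.94<u^T\Lambda u\le1$, and hence

$$1.02<\tau=1.8\rho/(u^T\Lambda u)<1.12.$$

Thus the first epoch from the point $q_0$ with gradient $\rho u$ is regular. After rescaling by $\sqrt{10}$, it ends at the gradient $p^*$ with $u_-$ clockwise. Twelve epochs later the model is exactly at $z^*$.

For large $\mu_{\rm in}$, Lemma 1 shows that LMAM started at $w_0=w^*+\delta P\mu_{\rm in}^{-1/2}q_0$ reaches the interior of $\mathcal U$ after thirteen epochs. Only finitely many strict inequalities are involved, so the same holds for all nearby initial weights.

Finally, the argument uses only that the actual epochs are uniformly close to those of the model (7). This remains true after small changes of $\xi$ and $\Lambda$. ∎

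The trapping property of $\mathcal U$ does not depend on our convention for the first epoch. Moreover, the steps meet the usual requirements on a descent method. For large dampings, their angle with $-g_t$ is close to $\theta$ and the condition number of $H$ is close to one. In a regular epoch the ratio $g_{t+1}^Td_t/g_t^Td_t$ is close to $1-1.8/\tau\in(-0.8,0.44)$, so even the strong Wolfe conditions hold.

We now give two problems for which the damping need not be large initially. In both, $N\ge3$ and $y=(w_3,\dots,w_N)$.

*Example 1:* Let

$$r(w)=\big(w_1,\ 4.7\,w_2,\ 1-\tfrac12\|y\|^2\big).$$

The Hessian at $w^*=0$ is (9), since $4.7^2=22.09$. Every other stationary point is a global minimizer with zero residual.

*Example 2:* Consider one neuron with output $f(w_1+w_2x_2+\dots+w_Nx_N)$, where $f(a)=1/(1+e^{-a})$ and $w_1$ is the threshold. For each $i\in\{3,\dots,N\}$, take the 16 patterns

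$$x_2=\pm4.7,\qquad x_i=\nu\sqrt{N-2},\qquad \nu\in\{\pm2,\pm4,\pm8,\pm12\},$$

with all other inputs zero. The target is $1$ if $|\nu|=12$ and $0$ otherwise. For $N=3$ there are 16 patterns in all.

On the plane $y=0$,

$$E=(N-2)\sum_{\pm}\left[4\big(f(w_1\pm4.7w_2)-\tfrac14\big)^2+\tfrac34\right].$$

The only minimizer on this plane is $w^*=(-\ln3,0,\dots,0)$, which is stationary in $\mathbb R^N$ by symmetry. At $w^*$ we have $f=1/4$, $f'=3/16$ and $f''=3/32$. The second derivative of a pattern's cost with respect to the net input is therefore $-9/256$ for target $1$ and $15/256$ for target $0$. The Hessian is diagonal by symmetry. Divided by $N-2$, its diagonal entries are

$$\frac{2(6\cdot15-2\cdot9)}{256}=\frac9{16},\qquad 22.09\cdot\frac9{16},\qquad \frac{4\,[15(4+16+64)-9\cdot144]}{256}=-\frac9{16},$$

the last being repeated $N-2$ times. It is thus a positive multiple of (9).

This saddle is far from optimal. Its cost is $\frac32(N-2)$. The weights $w_1=-10a$, $w_2=0$ and $w_i=a/\sqrt{N-2}$ for $i\ge3$ have a cost that tends to $N-2$ as $a\to\infty$.

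*Theorem 2:* Let $\xi=0.95$, and let $\delta P>0$ and $\mu_{\rm in}>0$ be arbitrary. In Examples 1 and 2, every neighborhood $V$ of the saddle $w^*$ contains a nonempty open set of initial weights from which LMAM stays in $V$ and converges to $w^*$.

*Proof:* In both examples, reflecting a coordinate $i\ge3$ at most permutes the residuals. Hence $n$ is parallel to the plane $\Pi=\{y=0\}$ at every point of $\Pi$. Also, $w^*$ is the only global minimizer on $\Pi$ and is nondegenerate there.

Apply Lemma 2 to the point $q_0$ from the proof of Theorem 1. For large $k$, the first epoch raises the damping to $10^k\mu_{\rm in}$, and the run then proceeds as in that proof. The additional inequalities are strict and finite in number, so they persist on an open subset of $\mathbb R^N$. The whole run lies within $O(10^{-k/2})$ of $w^*$. ∎

The next theorem identifies the negative multiplier as the cause.

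*Theorem 3:* The following hold in Examples 1 and 2.

1) There is a neighborhood $V$ of $w^*$ with the following property. Consider any iteration $d_t=a_tn_t+b_td_{t-1}$ with $a_t,b_t\ge0$, $b_0=0$ and arbitrary positive dampings. As long as it has not left $V$, the absolute value of the third weight is nondecreasing.

2) The LM method $d_t=n_t$, with dampings chosen by any rule from $\{10^j\mu_{\rm in}:j\in\mathbb Z\}$, converges to $w^*$ only from a set of initial weights of measure zero.

*Proof:* We first find $V$ such that the third coordinate of $n$ is a positive multiple of $w_3$ for all $w\in V$ and all $\mu>0$. In Example 1 this coordinate is

$$w_3\,\frac{1-\frac12\|y\|^2}{\|y\|^2+\mu},$$

so $V=\{\|y\|<1\}$ will do. In Example 2, the matrix $B=J^TJ$ is diagonal and positive definite at $w^*$. With $\vartheta=\mu/(1+\mu)$, the vector

$$(1+\mu)n=-[(1-\vartheta)B+\vartheta I]^{-1}\nabla E$$

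is smooth for $w$ near $w^*$ and $\vartheta\in[0,1]$. Its third coordinate is odd in $w_3$, so it equals $w_3h(w,\vartheta)$ with $h$ continuous. Moreover,

$$h(w^*,\vartheta)=\frac{9(N-2)/16}{(1-\vartheta)B_{33}+\vartheta}>0.$$

Compactness of $[0,1]$ gives $V$. By induction, the third coordinate of each step then has the sign of $w_3$ or is zero. This proves 1).

An LM run that converges to $w^*$ eventually stays in $V$, so by 1) it has $w_3=0$ at some epoch. For a fixed finite sequence of dampings, the final value of $w_3$ is a real analytic function of the initial weights. It is not identically zero, by 1) applied to initial weights close to $w^*$ with $w_3\ne0$. Its zero set therefore has measure zero. There are countably many finite sequences of dampings, which proves 2). ∎

## V. Rate of Convergence

Theorem 1 and Lemma 2 already exclude a superlinear guarantee. With $\xi=0.95$ and the linear residual $r(w)=(w_1,4.7w_2)$, they give an open set of initial weights with the linear rate (10), for every $\mu_{\rm in}$. The following bound holds for all values of $\xi$.

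*Theorem 4:* For every $\xi\in(0,1)$ there are constants $c,\kappa_0>0$, depending only on $\xi$, with the following property. Let $E$ have a unique global minimizer $w^*$, with a positive definite Hessian of condition number $\kappa\ge\kappa_0$. For every $\delta P>0$ and $\mu_{\rm in}>0$, every neighborhood of $w^*$ contains a nonempty open set of initial weights from which

$$E(w_t)-E(w^*)>\tfrac12\big(E(w_0)-E(w^*)\big)\qquad\text{for all }t\le c\kappa.$$

*Proof:* Normalize $\Lambda$ so that its extreme eigenvalues are $\epsilon=1/\kappa$ and $1$, and work in the plane of two corresponding eigenvectors. Formulas (4)–(6) remain meaningful at $\epsilon=0$, and we consider this value first. Put

$$\omega=\frac\pi4-\frac\theta2,\qquad Z^\circ=\tfrac12\sin\omega,\qquad X^\circ=Z^\circ\tan\omega.$$

At $p^\circ=(X^\circ,Z^\circ)$ we have $R=\frac12\tan\omega$ and $(C,S)=(\cos\omega,\sin\omega)$. Hence $p^\circ$ is a fixed point of $G^-$, and at this point

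$$\tau=\frac{1.8\,\xi}{\sin2\omega}=1.8,\qquad \frac{\partial(S-Z)}{\partial Z}=\cos2\omega=\eta<1.$$

We can therefore choose a small $\delta_Z$, and then a small $c\le X^\circ/10$, so that the box

$$|X-X^\circ|\le c,\qquad |Z-Z^\circ|\le\delta_Z$$

has three properties for all small $\epsilon$. It lies in the open first quadrant, and $C,S>0$ on it. Every epoch in it with $u_-$ in the open fourth quadrant is regular. Finally, $G^-$ preserves the constraint on $Z$.

To enter the box, apply (6) to $p^\circ$ with $\epsilon=0$. We have $\|u\|^2=\tan^2\omega<1$ at $\rho=\frac12$, and $\|u\|\to\infty$ as $\rho\to1$. Hence $\|u\|=1$ for some $\rho\in(\frac12,1)$. Write $\sigma=Z^\circ/(1-\rho)\le1$. Since $X^\circ<Z^\circ<1/\sqrt8$,

$$\sigma^2>1-\frac1{8\rho^2}\ge0.6\rho,\qquad \rho>1-\frac1{\sqrt8\,\sigma}\ge0.6\sigma^2.$$

The second inequality in each chain follows by concavity from its values at the endpoints of $\rho\in[\frac12,1]$ and $\sigma\in[2^{-1/2},1]$, respectively. The first chain also shows that $\sigma$ lies in the latter interval. Thus $\tau=1.8\rho/\sigma^2\in(1.08,3)$.

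For small $\epsilon>0$, the first epoch from the same gradient $\rho u=(X^\circ,-\rho\sigma)$ is still regular, and it ends in the box. Each epoch changes $X$ by at most $\epsilon$, so the model remains in the box for $1\le t\le c\kappa$. Its excess cost is $\frac12(\kappa X^2+Z^2)$. The ratio of this cost to its initial value is therefore at least

$$\frac{0.81\,\kappa (X^\circ)^2}{\kappa (X^\circ)^2+1},$$

which exceeds $\frac12$ for large $\kappa$.

Lemma 2 with $\Pi=\mathbb R^N$, followed by Lemma 1, transfers these finitely many epochs to LMAM at initial weights arbitrarily close to $w^*$. All inequalities are strict, so they hold on an open set. ∎

By comparison, on the linear problem $r(w)=(w_1,\sqrt\kappa\,w_2)$ with $\mu_{\rm in}\le1$, the LM method reduces the cost by a factor of at least four in every epoch, whatever the value of $\kappa\ge1$.

## VI. Conclusion

We have established two limits on the convergence theory of LMAM. At the value $\xi=0.95$ used in [1], the algorithm converges with positive probability, under any initialization with a positive density, to a nondegenerate saddle of a sigmoid neuron that LM avoids almost surely. For every $\xi\in(0,1)$, its worst-case number of epochs near a unique nondegenerate global minimizer grows at least linearly with the condition number. Both effects come from the equality constraints that define the step. Fixing its norm drives the damping to infinity, and fixing its angle forces the multiplier $\lambda_1$ to change sign.

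These results are compatible with the experiments in [1], which stop at a classification criterion, and we have not estimated the size of the basins. It remains open whether attracting saddles exist for every $\xi$. Theorem 3 suggests imposing $\lambda_1\ge0$, but we have not proved that this makes the algorithm avoid strict saddles in general.
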